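# Which Parallelizable Jobs Should Wait? Sharp Delay Asymptotics for Exponential Job Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallelizable job speeds up linearly until it reaches its parallelizability level. Berg, Moseley, Wang and Harchol-Balter showed that Least-Parallelizable-First (LPF) asymptotically minimizes mean response time in Sub-Halfin-Whitt regimes, because the time lost to congestion vanishes. We ask how large this lost time, the *delay*, is, and which jobs should bear it.

Consider $k$ servers with spare capacity $\alpha$, Poisson arrivals and exponential job sizes. Fix the number of classes and let $1\le\alpha\le k/\log^4k$. Call a class *wide* if its level is at least $(\alpha^2/k)\log^4k$, and *narrow* if its level is $o(\alpha^2/k)$. When every class is wide or narrow and some class is wide, we find the exact asymptotics of both the mean delay of LPF and the minimum mean delay. The minimum is attained by deferring the wide class with the largest mean size. LPF can lose an arbitrarily large constant factor in Sub-Halfin-Whitt regimes, and so can every static priority order.

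We also treat levels with a power-law tail of index $\gamma\in(0,1)$, with mean sizes that converge as the level grows. If $\sqrt k\ll\alpha\le k^{1/(1+\gamma)}/\log^3k$, then LPF asymptotically minimizes delay, and its scaled backlog converges to that of a fractional Brownian queue.

## 1 Introduction

Large computing clusters serve jobs that differ enormously in how many servers they can use. When the jobs present ask for more servers than exist, the scheduler must slow some of them down. The operator controls the resulting delay in two ways: by buying spare capacity, and by choosing which jobs wait.

Berg, Moseley, Wang and Harchol-Balter [6] studied this choice for several classes of jobs. They proved that LPF, which makes the most parallelizable jobs wait, is asymptotically optimal for mean response time in Sub-Halfin-Whitt regimes. Under much heavier load, the right policy is SERPT, which makes the jobs of largest mean size wait.

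The first of these results holds because mean response time converges to the time jobs would need on an unlimited machine. That time depends on neither the policy nor the spare capacity. The part that depends on both is known from [6] only to be $o(1)$. *This paper determines that part, and shows that minimizing it can require a different policy.*

### 1.1 High-level problem statement

There are $k$ servers, of which $\alpha$ are idle on average. A fraction $p_i$ of the jobs belong to class $i$. These jobs have exponential sizes with mean $1/\mu_i$ and can use up to $c_i$ servers. A job's *delay* is its response time minus its running time on $c_i$ servers.

What is the smallest possible mean delay as $k\to\infty$, and does LPF attain it?

### 1.2 Prior Work

Our model and the LPF policy come from [6]. For two classes with levels $1$ and $k$, Berg et al. [5] proved that LPF is exactly optimal if the parallelizable jobs are larger on average. Li, Harchol-Balter and Berg [11] recently found mean-field optimal policies for general concave speedups. Their results, like those of [6], concern the leading term of mean response time.

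The closest work on delay is by Hong and Wang [9], who study *multiserver jobs* with rigid server needs. They determine the optimal order of the mean waiting time and show that Smallest-Need-First attains it. They also identify the boundary $\alpha\approx\sqrt{k\cdot\text{maximal need}}$, beyond which waiting is superpolynomially small. We follow them in separating lightly loaded subsystems from heavily loaded ones. In their model, all classes have running times of order one. Here class $i$ runs for time of order $1/c_i$, and these different time scales drive our results.

When every job uses one server, multiclass scheduling has been studied through diffusion control in the Halfin-Whitt regime [2, 8] and the non-degenerate slowdown regime [1]. Fluid and diffusion limits are also known for bandwidth sharing with peak-rate constraints [3, 15].

Several of our tools are classical. Fluid buffers fed by an infinite-server queue go back to Kosten [10]. Fractional Brownian queues were introduced by Norros [14], and are usually derived from heavy-tailed durations [7, 13]. Our policy keeps a small stock of jobs in reserve, an idea familiar from the threshold policies of Bell and Williams [4].

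### 1.3 The Trade-off

The following intuition guides the paper. With a fixed number of classes, a period of congestion lasts for time of order $\tau=k/\alpha^2$. Suppose that we withhold one unit of work from class $i$ for this period. This keeps about $\mu_i$ extra jobs in the system, at cost $\mu_i\tau$. But however short the period is, the unit costs at least $1/c_i$, because a job can never run faster than $c_i$ to catch up. The price of deferring class $i$ is therefore about
$$\max\{\mu_i\tau,\;1/c_i\}.$$
For classes with $c_i\gg\alpha^2/k$, only size matters. For classes with $c_i\ll\alpha^2/k$, only parallelizability matters. Thus each class has its own transition, at $\alpha\approx\sqrt{kc_i}$.

### 1.4 Contributions

All results assume Poisson arrivals and exponential sizes whose means are bounded above and below.

- We reduce delay to a single fluid buffer. No policy has less backlog than this buffer, and Theorem 1 bounds the excess under LPF. Theorem 5 turns the price above into a lower bound for every policy.

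- Fix the classes, let $1\le\alpha\le k/\log^4k$, and suppose each class is wide or narrow, with at least one wide. Theorems 7 and 8 give the mean delay of LPF and the minimum mean delay:
$$d^{\rm LPF}\sim\frac{\mu_\ell}{\alpha}\sum_{i\text{ wide}}\frac{p_i}{\mu_i^2},\qquad\quad d^{\rm OPT}\sim\frac{\min_{i\text{ wide}}\mu_i}{\alpha}\sum_{i\text{ wide}}\frac{p_i}{\mu_i^2}.$$
Here $\ell$ is the most parallelizable class. A new policy, BAND, attains the minimum.

- Theorem 9 gives a Sub-Halfin-Whitt example in which every static priority order is suboptimal for delay. The class that should wait is neither the most parallelizable nor the largest.

- For power-law levels of index $\gamma\in(0,1)$, convergent mean sizes, and $\sqrt k\ll\alpha\le k^{1/(1+\gamma)}/\log^3k$, Theorem 10 shows that LPF is optimal for delay. The delay has order $(k^\gamma/\alpha^{1+\gamma})^{1/(1-\gamma)}$, with a constant given by fractional Brownian motion.

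## 2 Model

There are $k$ unit-speed servers and $\ell$ classes. Class $i$ jobs arrive as a Poisson process of rate $\lambda_i=p_i\lambda$ and have independent $\mathrm{Exp}(\mu_i)$ sizes. A class $i$ job may be served at any real rate in $[0,c_i]$, and the rates of all jobs sum to at most $k$. We order the classes so that $1\le c_1\le\dots\le c_\ell\le k$. Let
$$a_i=\lambda_i/\mu_i,\qquad \alpha=k-\sum_i a_i ,$$
and assume that $\alpha\ge1$.

#### Asymptotic Analysis

We let $k\to\infty$ and write $L=\log k$. All parameters, including $\ell$, may depend on $k$, except that $\mu_-\le\mu_i\le\mu_+$ for fixed positive $\mu_\pm$. The letter $C$ denotes constants independent of $k$, and inequalities are asserted for all large $k$. As in [6], a regime is *Sub-Halfin-Whitt* if $\alpha/\sqrt{k\log k}\to\infty$.

A quantity is *negligible* if it is $O(k^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

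#### Scheduling Policies

A policy observes classes, arrivals and completions. It does not observe sizes or the future. Given what it has observed, the remaining sizes are therefore independent exponentials. We consider policies that have a steady state, jointly stationary with the input, with a finite mean number of jobs.

Let $N_i(t)$, $W_i(t)$ and $K_i(t)$ be the number of class $i$ jobs, their remaining work, and the number of servers they receive. A set of classes as a subscript denotes a sum over that set. No subscript denotes a sum over all classes. Rate conservation gives $\mathbb E K_i=a_i$.

If $T^\pi$ is the response time under policy $\pi$, the *mean delay* is
$$d^\pi=\mathbb E T^\pi-\sum_i\frac{p_i}{c_i\mu_i}.$$
Let $d^{\rm OPT}=\inf_\pi d^\pi$. A policy is *delay-optimal* if $d^\pi/d^{\rm OPT}\to1$.

A *static priority* policy goes through the classes in a fixed order and gives each as many of the remaining servers as it can use. LPF uses the order $1,\dots,\ell$. Our policies serve the jobs within a class in order of arrival.

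#### The ideal system

The *ideal system* receives the same jobs, but runs each class $i$ job on $c_i$ servers from the moment it arrives. Its counts $N_i^\infty$ are independent Poisson variables with means $a_i/c_i$. Let $W_i^\infty$ be its class $i$ work, and let $D_i=c_iN_i^\infty$ be its *demand* for servers.

No job is ever ahead of its ideal copy. Hence $N_i\ge N_i^\infty$, and the *backlog* $Y_i=W_i-W_i^\infty$ is nonnegative. Arrivals cancel in this difference, so
$$Y_i(t)-Y_i(s)=\int_s^t(D_i-K_i).\tag{1}$$
Memorylessness gives $\mu_i\mathbb EY_i=\mathbb EN_i-a_i/c_i$. Using Little's law, we obtain
$$\lambda d^\pi=\sum_i\mu_i\mathbb EY_i,\qquad \mathbb E[c_iN_i-K_i]=c_i\mu_i\mathbb EY_i .\tag{2}$$

Now feed the demand $D$ into a fluid buffer that drains at rate $k$. Put $X(t)=\int_{-t}^0(D-\mathbb ED)$. The content of the buffer at time $0$, and its version with horizon $h$, are
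$$R=\sup_{t\ge0}\,(X(t)-\alpha t),\qquad R_h=\sup_{0\le t\le h}(X(t)-\alpha t).\tag{3}$$
These do not depend on the policy. By (1) and $K\le k$, **every policy satisfies $Y(0)\ge R$.**

The autocovariance of $D_i$ at lag $s$ is $a_ic_ie^{-c_i\mu_is}$. Integrating twice gives
$$v(t):=\operatorname{Var}X(t)=2t\sum_i\frac{a_i}{\mu_i}\,\psi(c_i\mu_it),\qquad \psi(x)=\int_0^1(1-e^{-xu})\,du.\tag{4}$$
The function $\psi$ increases from $\psi(0)=0$ to $\psi(\infty)=1$. In particular $v(t)\le Ckt$. Also $v(t)\le t^2\operatorname{Var}D\le k^2t^2$.

## 3 Scheduling an Arbitrary Set of Job Classes

The backlog exceeds $R$ only because servers sometimes idle while jobs are behind their ideal copies. Under LPF, the jobs that fall behind are highly parallelizable, so few of them can be present when a server idles. The next theorem makes this precise.

For a set $A$ of classes, write $\sigma_A^2=\sum_{i\in A}a_ic_i=\operatorname{Var}D_A$.

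**Theorem 1.** *Divide the classes into $A=\{1,\dots,j\}$ and $B=\{j+1,\dots,\ell\}$, either of which may be empty. Let $y\ge1$ satisfy $c_i\le y$ on $A$ and $c_i\ge y$ on $B$. Suppose that $\Delta:=k-a_A\ge\sigma_AL+yL^2$. Then under LPF, $\mathbb EY_A$ is negligible and*
$$\mathbb ER\le\mathbb EY\le\mathbb ER+C\Delta/y,$$
*where $C$ depends only on $\mu_\pm$.*

The proof uses three lemmas, which we will need again in Section 5. Lemma 2 converts job counts into work. Lemma 3 shows that classes with enough capacity almost never fall behind. Lemma 4 shows that it suffices to bound the backlog at times when a server is idle.

**Lemma 2.** *Fix any policy, any set $B$ of classes, and any class $j$. W.o.p., for all $t\in[0,1]$,*
$$W_B(t)\le\sum_{i\in B}\frac{N_i(t)}{\mu_i}+L\sqrt{N_B(t)}+CL^2\qquad\text{and}\qquad W_j^\infty(t)\ge\frac{a_j}{c_j\mu_j}-L\sqrt{k/c_j}.$$

*Proof.* At a fixed time, and given the counts, $W_B$ is a sum of $N_B$ independent exponentials with bounded means. By Bernstein's inequality, it exceeds its conditional mean by $L\sqrt{N_B}+L^2$ with probability at most $e^{-L^2/C}$.

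Take a union bound over the grid $\{0,1/k,\dots,1\}$. Since $\lambda\le\mu_+k$, w.o.p. no cell of the grid contains more than $L^2$ arrivals. If $t'$ is the first grid point at or after $t$, then $W_B(t)\le W_B(t')+1$. Moreover, at most $L^2$ of the jobs present at $t'$ were absent at $t$. This proves the first bound.

The variable $W_j^\infty$ is compound Poisson with nonnegative jumps, mean $a_j/(c_j\mu_j)$ and variance at most $Ck/c_j$. It falls $x$ below its mean with probability at most $\exp(-x^2/(2\operatorname{Var}W_j^\infty))$. So the second bound holds w.o.p. at a fixed time.

The infimum of $W_j^\infty$ over $[0,1]$ is its value at time $1$ or just before an arrival. Poisson arrivals see time averages, so the expected number of arrivals that see a violation is $\lambda$ times a negligible probability. ∎

**Lemma 3.** *Let $A$ be a set of classes with levels at most $y$, where $y\ge1$, and let $\Delta\ge\sigma_AL+yL^2$. Consider a policy with $\mathbb EN^2\le k^C$ that always sets*
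$$K_A=\min\Big\{\sum_{i\in A}c_iN_i,\;a_A+\Delta\Big\}.$$
*Then $\mathbb EY_A$ is negligible. Moreover, w.o.p., $Y_A\le2$ and $K_A\ge a_A-\Delta$ throughout $[0,1]$.*

*Proof.* Put $m=a_A+\Delta$ and $U=\sum_{i\in A}c_iN_i\ge D_A$. The variable $D_A$ is compound Poisson with mean $a_A$, variance $\sigma_A^2\le k^2$, and jumps at most $y$. Bernstein's inequality gives
$$\Pr(|D_A-a_A|\ge\Delta/2)\le2e^{-L^2/C}.\tag{5}$$
By Cauchy-Schwarz, $\mathbb E(D_A-m)^+$ is negligible.

Since $\mathbb E\min(U,m)=\mathbb EK_A=a_A=\mathbb ED_A$, we have
$$\mathbb E\big[\min(U,m)-\min(D_A,m)\big]=\mathbb E(D_A-m)^+.$$
The integrand on the left is nonnegative. It is at least $\Delta/2\ge1$ when $U>m$ and $D_A\le m-\Delta/2$. Together with (5), this shows that $\Pr(U>m)$ is negligible. By (2),
$$\mu_-\mathbb EY_A\le\mathbb E[U-K_A]=\mathbb E(U-m)^+\le k\sqrt{\mathbb EN^2\,\Pr(U>m)},$$
which is negligible.

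By Markov's inequality, w.o.p. $Y_A\le1$ at every point of the grid $\{0,1/k,\dots,1\}$. Since $Y_A$ decreases at rate at most $k$, we get $Y_A\le2$ on $[0,1]$.

Finally, $K_A\ge\min(D_A,m)$. The lower bound on $D_A$ from (5) extends to all of $[0,1]$ by the argument about arrivals in Lemma 2. ∎

**Lemma 4.** *Consider a policy with $\mathbb EN^2\le k^C$, and let $\beta=\beta(k)\ge0$. Suppose that, w.o.p., $Y(t)\le\beta$ at every $t\in[0,1]$ with $K(t)<k$. Then $\mathbb EY\le\mathbb ER+\beta+1$.*

*Proof.* We have $\mathbb EY^2\le\mathbb EW^2\le C\,\mathbb EN^2\le k^C$. Let $h=k^n$ for a fixed integer $n$.

If $K=k$ throughout $[-h,0]$, then (1) gives $Y(-h)+X(h)\ge\alpha h\ge h$. This event has probability at most
$$2\,\mathbb EY/h+4v(h)/h^2\le k^{C-n}.$$
By stationarity and a union bound, the hypothesis holds w.o.p. on all of $[-h,0]$.

Outside these two exceptional events, let $s$ be the supremum of the times in $[-h,0]$ with $K<k$. By continuity, $Y(s)\le\beta$. Therefore
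$$Y(0)=Y(s)+\int_s^0(D-k)\le\beta+R.$$
For a large enough $n$, Cauchy-Schwarz shows that the exceptional events contribute at most $1$ to $\mathbb EY$. ∎

*Proof of Theorem 1.* The lower bound holds for every policy. LPF has $\mathbb EN^2\le k^C$ by Appendix A. It gives $A$ priority on all $k=a_A+\Delta$ servers, so Lemma 3 applies.

Work on the events of Lemmas 2 and 3. When $K<k$, every job runs at its full level, so
$$yN_B\le K_B<k-K_A\le2\Delta.$$
At such a time, Lemma 2 gives $Y\le2+W_B\le C(\Delta/y+L^2)\le C\Delta/y$. Now apply Lemma 4. ∎

By (2), a unit of backlog is cheapest in the class with the smallest $\mu_i$. The next theorem shows that a class with a low level cannot deliver this saving.

**Theorem 5.** *For every $k$, every policy $\pi$ and every $h>0$,*
$$\lambda d^\pi\;\ge\;\Big(\min_i\,\max\Big\{\mu_i,\frac1{c_ih}\Big\}\Big)\,\mathbb ER_h .$$

*Proof.* Let $\theta$ be the factor in parentheses, and let $F=\{i:\mu_i\ge\theta\}$. Every $i\notin F$ has $c_ih\le1/\theta$.

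Recall that $Y_F\ge0$, $D_i\le c_iN_i$ and $K_i\le c_iN_i$. For $0\le t\le h$, equation (1) then gives
$$X(t)-\alpha t\le\int_{-t}^0(D-K)\le Y_F(0)+\sum_{i\notin F}\int_{-h}^0(c_iN_i-K_i).$$
Take the supremum over $t$ and then expectations. By (2),
$$\mathbb ER_h\le\sum_{i\in F}\mathbb EY_i+\sum_{i\notin F}hc_i\mu_i\mathbb EY_i\le\frac1\theta\sum_i\mu_i\mathbb EY_i=\frac{\lambda d^\pi}{\theta}.\qquad∎$$

To apply these theorems we must evaluate $\mathbb ER$. The following Gaussian limit is of a standard type (compare [7]). We prove it in Appendix B.

**Lemma 6.** *Let $\tau=\tau(k)\le k$ and $b=\alpha\tau\ge L^3$. Fix $H\in[1/2,1)$. Suppose that, for all $u>0$,*
$$v(\tau u)\le Cb^2u^{2H}\qquad\text{and}\qquad v(\tau u)/b^2\to v_0(u).$$
*Then there is a continuous centered Gaussian process $G$ with stationary increments and variance function $v_0$, and $M=\sup_{u\ge0}(G(u)-u)$ has finite mean. We have $R/b\Rightarrow M$ and $\mathbb ER/b\to\mathbb EM$. Also, $\mathbb ER_h/b\to\mathbb EM$ whenever $h/\tau\to\infty$.*

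*The same holds if $\alpha$ is replaced by any other positive sequence, both in (3) and in the definition of $b$.*

## 4 Scheduling a Fixed Number of Job Classes

In this section and the next, $\ell$, $p_i>0$ and $\mu_i$ are fixed, the levels $c_i$ may depend on $k$, and
$$1\le\alpha\le k/L^4.$$
Then $a_i/k$ converges to some $\rho_i^*>0$. We set $\tau=k/\alpha^2$ and $b=k/\alpha\ge L^4$.

Class $i$ is **wide** if $c_i\ge L^4\alpha^2/k$, and **narrow** if $c_i=o(\alpha^2/k)$. Passing to subsequences, we take the set of wide classes to be independent of $k$. A class with $c_i=k$ is always wide. Every wide class satisfies
$$\sqrt{k/c_i}\le b/L^2.\tag{6}$$

Over a time $\tau$, the demand of a narrow class hardly changes. A wide class passes the full randomness of its arriving work on to the buffer. This explains why only wide classes appear in (7) below.

**Theorem 7.** *Suppose that class $\ell$ is wide. Then $\mathbb ER=\Theta(k/\alpha)$ and*
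$$d^{\rm LPF}\sim\mu_\ell\,\mathbb ER/\lambda .$$
*If, in addition, every class is wide or narrow, then*
$$\frac{\mathbb ER}{\lambda}\sim\frac1\alpha\sum_{i\text{ wide}}\frac{p_i}{\mu_i^2}.\tag{7}$$

*Proof.* We first evaluate the buffer. Every subsequence has a further subsequence on which each $c_i\tau$ converges to some $z_i\in[0,\infty]$. By (4), $v(\tau u)\le Cb^2u$, and along the further subsequence
$$\frac{v(\tau u)}{b^2}\to v_0(u)=2u\sum_i\frac{\rho_i^*}{\mu_i}\psi(z_i\mu_iu).$$
So Lemma 6 applies with $H=1/2$. Since $z_\ell=\infty$, the limit $G$ is nondegenerate and $0<\mathbb EM<\infty$. It follows that
$$\mathbb ER=\Theta(b),\qquad\text{and}\qquad \mathbb ER_h\sim\mathbb ER\ \text{ whenever }h/\tau\to\infty.\tag{8}$$

If every class is wide or narrow, then $G$ is a Brownian motion with variance parameter $2\sum_{\text{wide}}\rho_i^*/\mu_i$. In that case $M$ is exponential with mean $\sum_{\text{wide}}\rho_i^*/\mu_i$. Since $k\rho_i^*\sim\lambda p_i/\mu_i$, this gives (7).

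It remains to prove that $\lambda d^{\rm LPF}=\mu_\ell\mathbb ER+O(b/L)$. There are two cases.

*Case 1: $c_\ell\le k/L^3$.* Use independent coin flips to split class $\ell$ into two classes with the same parameters. Give the second one lowest priority, and give it load $2L\sqrt{kc_\ell}=o(k)$. This changes neither $R$ nor the law of the original class counts.

Apply Theorem 1 with $y=c_\ell$ and with this second class as $B$. We have
$$\sigma_AL+yL^2\le2L\sqrt{kc_\ell}\le\Delta\le3L\sqrt{kc_\ell}.$$
By (6), $\Delta/y\le3b/L$. Since $\mathbb EY_A$ is negligible, (2) gives the claim.

*Case 2: $c_\ell>k/L^3$.* Apply Theorem 1 with $y=k/L^3$ and $B=\{i:c_i>y\}$. Here $\Delta\ge a_\ell=\Theta(k)$, while $\sigma_AL+yL^2=o(k)$. Hence $\mathbb EY=\mathbb ER+O(L^3)$.

The first $\ell-1$ classes form an LPF system of their own, with spare capacity $\Theta(k)$. Let $R'$ be its buffer. Theorem 1, with the same $y$, gives
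$$\sum_{i<\ell}\mathbb EY_i\le\mathbb ER'+O(L^3).$$
Replacing the spare capacity in (3) by the smaller number $k/L^3$ can only increase $R'$. The subsequence argument above, now with $b=L^3$, shows that $\mathbb ER'=O(L^3)$.

Thus all but $O(L^3)$ of the mean backlog lies in class $\ell$. Since $L^3\le b/L$, the claim follows from (2). ∎

The proof also gives the order of the response time of a fully parallelizable class, which is shown in [6] to vanish. If $c_\ell=k$, then under LPF the mean response time of class $\ell$ is asymptotic to $d^{\rm LPF}/p_\ell=\Theta(1/\alpha)$. Its speedup is therefore of order $\alpha$ rather than $k$.

## 5 The BAND Policy

Let $*$ be a wide class with the smallest $\mu_i$ among wide classes. We would like to keep the whole backlog in class $*$. Simply giving it the lowest priority can fail, because more parallelizable classes then take servers from it in bursts.

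BAND prevents these bursts. It keeps the allocation of every other class within a narrow band around that class's mean load. Let
$$\Delta=2\alpha L^3,\qquad g=\lceil kL^2/\Delta\rceil .$$
For $i\ne*$, set $n_i=\lceil(a_i+\Delta)/c_i\rceil+g$ if class $i$ is wide, and $n_i=0$ otherwise. BAND allocates
$$K_i=\begin{cases}\min\{c_iN_i,\;a_i-\Delta\}&\text{if }N_i<n_i,\\[2pt] \min\{c_iN_i,\;a_i+\Delta\}&\text{if }N_i\ge n_i,\end{cases}\qquad\quad K_*=\min\Big\{c_*N_*,\;k-\sum_{i\ne*}K_i\Big\}.$$
Since $\Delta=o(k)$, this is feasible for large $k$. Each wide class other than $*$ holds about $g$ jobs in reserve, which lets it use servers at an almost constant rate.

**Theorem 8.** *In the setting of Section 4, suppose that some class is wide.*

1. *We have $d^{\rm BAND}\sim\mu_*\mathbb ER/\lambda$.*
2. *If every class with $\mu_i<\mu_*$ is narrow, then BAND is delay-optimal and*
$$d^{\rm LPF}/d^{\rm OPT}\to\mu_\ell/\mu_* .$$

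The hypothesis of Claim 2 holds whenever every class is wide or narrow. Together with (7), this gives the formulas of Section 1.4.

### Proof of Claim 1

By Appendix A, BAND has a steady state with $\mathbb EN^2\le k^C$. We treat three kinds of classes in turn.

*Classes that are not wide.* For such a class,
$$\sqrt{a_ic_i}\,L+c_iL^2\le\alpha L^3+\alpha^2L^6/k\le\Delta .$$
So Lemma 3 applies with $A=\{i\}$. Hence $\mathbb EY_i$ is negligible, and w.o.p. $Y_i\le2$ and $K_i\ge a_i-\Delta$ on $[0,1]$.

*Wide classes $i\ne*$.* Here $N_i$ is a birth-death chain with birth rate $\mu_ia_i$. Its death rate is $\mu_i(a_i+\Delta)$ in states $n\ge n_i$, and at most $\mu_i(a_i-\Delta)$ in states $n<n_i$. Detailed balance gives
$$\Pr(N_i=n)\le(1-\Delta/k)^{|n-n_i+1|}.$$
Since $g\Delta/k\ge L^2$, the set $\{n:|n-n_i|\ge g\}$ has negligible probability. The chain jumps at rate at most $Ck$, so w.o.p. it avoids this set throughout $[0,1]$.

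Outside this set, $c_iN_i\ge a_i+\Delta$, and so $K_i\ge a_i-\Delta$. Also $\Delta/c_i\le2b/L$ and $g\le b/L$, so
$$N_i\le a_i/c_i+Cb/L.\tag{9}$$
Using Cauchy-Schwarz on the exceptional event, we get $\mu_i\mathbb EY_i=\mathbb EN_i-a_i/c_i\le Cb/L$.

*The deferred class.* Work on the events above, and consider a time with $K<k$. Then
$$c_*N_*=K_*<k-\sum_{i\ne*}(a_i-\Delta)\le a_*+\alpha+\ell\Delta .$$
Since class $*$ is wide, (9) holds for $i=*$ at this time as well.

We now bound the backlog at such a time. For each wide class, (6), (9) and $b\ge L^4$ give $N_i\le Cb^2/L^4$. Lemma 2 then yields
$$Y_i\le\frac{N_i-a_i/c_i}{\mu_i}+L\sqrt{N_i}+L\sqrt{k/c_i}+CL^2\le Cb/L .$$
So Lemma 4 applies with $\beta=Cb/L$, and $\mathbb EY=\mathbb ER+O(b/L)$. By (2),
$$\lambda d^{\rm BAND}=\mu_*\mathbb EY+\sum_{i\ne*}(\mu_i-\mu_*)\mathbb EY_i=\mu_*\mathbb ER+O(b/L).$$
The claim follows from (8).

### Proof of Claim 2

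If no class has $\mu_i<\mu_*$, then (2) and $Y(0)\ge R$ give $\lambda d^{\rm OPT}\ge\mu_*\mathbb ER$. Otherwise, let
$$h=\frac{1}{\mu_*\max\{c_i:\mu_i<\mu_*\}}.$$
Theorem 5 gives $\lambda d^{\rm OPT}\ge\mu_*\mathbb ER_h$. The classes in this maximum are narrow, so $h/\tau\to\infty$, and $\mathbb ER_h\sim\mathbb ER$ by (8).

In both cases the lower bound matches Claim 1. The ratio for LPF follows from Theorem 7. ∎

We end this section by showing that no reordering of priorities can replace BAND.

**Theorem 9.** *Let $\ell=3$, $(c_1,c_2,c_3)=(1,\sqrt k,k)$, $\mu_1<\mu_2<\mu_3$ and $\alpha=k^{2/3}$. Then BAND defers class 2 and is delay-optimal, while every static priority policy $\pi$ satisfies*
$$\liminf_{k\to\infty}\,d^\pi/d^{\rm OPT}\ge\mu_3/\mu_2 .$$

*Proof.* Here $\alpha^2/k=k^{1/3}$, so class 1 is narrow and classes 2 and 3 are wide. By Theorem 8, BAND is delay-optimal and $\lambda d^{\rm OPT}\sim\mu_2\mathbb ER=\Theta(k^{1/3})$.

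Suppose that class 3 has lowest priority. Lemma 3 applies with $A=\{1,2\}$, $y=\sqrt k$ and $\Delta=k-a_A=\Theta(k)$. Thus $\lambda d^\pi\ge\mu_3\mathbb EY_3\ge\mu_3\mathbb ER-o(1)$.

Otherwise, some class $i\in\{1,2\}$ ranks below class 3. It receives no service when $N_3^\infty\ge1$. By (2) and the independence of the ideal counts,
$$\lambda d^\pi\ge\mathbb E[N_i-K_i/c_i]\ge\mathbb E\big[N_i^\infty\mathbf 1\{N_3^\infty\ge1\}\big]=\frac{a_i}{c_i}\big(1-e^{-a_3/k}\big)=\Omega(\sqrt k).$$
In this case the ratio tends to infinity. ∎

## 6 Scheduling with Power-Law Parallelizability Levels

Server requirements in real clusters span many orders of magnitude [9]. We model this with a fixed heavy-tailed distribution of levels. The transitions of Section 4 then occur at every scale, and they merge into a different scaling law.

Let $J$ be a positive integer random variable with
$$\Pr(J>x)\sim\kappa x^{-\gamma},\qquad \kappa>0,\quad 0<\gamma<1.$$
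Let $\mu_1,\mu_2,\dots$ be a fixed positive sequence converging to some $\mu\in(0,\infty)$. The $k$-server system has classes $1,\dots,k$, with $c_i=i$ and $p_i=\Pr(\min(J,k)=i)$.

Let $Z_H$ be standard fractional Brownian motion with Hurst index $H=(1+\gamma)/2$, and let $M_H=\sup_{u\ge0}(Z_H(u)-u)$. This is the stationary content of the fractional Brownian queue [14].

**Theorem 10.** *Suppose that $\alpha/\sqrt k\to\infty$ and $\alpha\le k^{1/(1+\gamma)}/L^3$. Define*
$$\eta=\frac{2\kappa\,\Gamma(1-\gamma)\,\mu^{\gamma-2}}{1+\gamma},\qquad b=\Big(\frac{\eta\lambda}{\alpha^{1+\gamma}}\Big)^{1/(1-\gamma)}.$$
*Then under LPF, $Y/b\Rightarrow M_H$. Moreover,*
$$d^{\rm LPF}\sim d^{\rm OPT}\sim\mu\,\mathbb E[M_H]\,b/\lambda .$$

For example, if $\gamma=1/2$, the minimum delay has order $k/\alpha^3$. Doubling the spare capacity then divides the delay by eight, whereas in (7), with the same wide classes, it only halves it.

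*Proof.* Note that $\lambda=\Theta(k)$. Set
$$\tau=b/\alpha=(\eta\lambda/\alpha^2)^{1/(1-\gamma)},\qquad\text{so that}\qquad \eta\lambda\tau^{1+\gamma}=b^2.$$
The assumptions on $\alpha$ give $\tau\to0$, $b/L^3\to\infty$ and $k\tau\ge b\to\infty$.

We first evaluate the buffer. The standard Abelian estimate gives $\mathbb E[1-e^{-sJ}]\sim\kappa\Gamma(1-\gamma)s^\gamma$ as $s\to0$. This expectation is therefore at most $Cs^\gamma$ for all $s>0$. Integrating,
$$\mathbb E\psi(sJ)\sim\frac{\kappa\Gamma(1-\gamma)}{1+\gamma}s^\gamma\quad(s\to0),\qquad \mathbb E\psi(sJ)\le Cs^\gamma\quad(s>0).$$
With $J'=\min(J,k)$, equation (4) reads
$$v(t)=2\lambda t\,\mathbb E\big[\mu_{J'}^{-2}\psi(J'\mu_{J'}t)\big].$$
Hence $v(t)\le C\lambda t^{1+\gamma}$ for all $t$.

Now let $t\to0$ with $kt\to\infty$. Replacing $J'$ by $J$ changes the expectation by $O(k^{-\gamma})=o(t^\gamma)$. Any fixed finite set of levels contributes $O(t)=o(t^\gamma)$. Since $\psi$ is monotone and $\mu_i\to\mu$, we conclude that $v(t)\sim\eta\lambda t^{1+\gamma}$.

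Lemma 6 therefore applies with $v_0(u)=u^{2H}$, which is the variance function of $Z_H$. We obtain $R/b\Rightarrow M_H$ and $\mathbb ER\sim b\,\mathbb EM_H$.

Next, apply Theorem 1 with $y=(k/L^3)^{1/(1+\gamma)}$ and $A=\{i:i\le y\}$. We have $\alpha\le y$, and
$$a_B=\Theta(ky^{-\gamma})=\Theta(yL^3),\qquad \sigma_A^2=O(ky^{1-\gamma})=O(y^2L^3).$$
Thus $\Delta=\alpha+a_B=\Theta(yL^3)$, while $\sigma_AL+yL^2=O(yL^{5/2})$. The theorem gives $\mathbb E[Y(0)-R]=O(L^3)=o(b)$. Since $Y(0)\ge R$, this proves that $Y/b\Rightarrow M_H$.

Also, $\mathbb EY_A$ is negligible and $\mu_i\to\mu$ uniformly on $B$. So (2) gives $\lambda d^{\rm LPF}\sim\mu b\,\mathbb EM_H$.

Finally, fix $\varepsilon>0$, and choose $i_0\ge1$ so that $\mu_i\ge\mu-\varepsilon$ for all $i>i_0$. Theorem 5 with $h=1/(\mu i_0)$ gives $\lambda d^{\rm OPT}\ge(\mu-\varepsilon)\mathbb ER_h$. Since $h/\tau\to\infty$, Lemma 6 gives $\mathbb ER_h\sim b\,\mathbb EM_H$. Let $\varepsilon\to0$. ∎

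## 7 Conclusion

In the regimes studied here, the minimum delay of parallelizable jobs is determined by two quantities. One is the mean content of a fluid buffer fed by the jobs' unconstrained demand. The other is the mean size of the largest jobs that are parallelizable enough to hold that content. With a fixed number of classes, the dividing level is $\alpha^2/k$, up to a polylogarithmic factor. With power-law levels, the buffer becomes fractional Brownian, even though all job sizes are exponential.

Our results leave two main gaps. First, Theorem 8 does not determine the optimum when a class with $\mu_i<\mu_*$ is neither wide nor narrow. This includes the Halfin-Whitt regime with a large non-parallelizable class. There we have the exact delay of LPF and BAND and the lower bound of Theorem 5, but we do not show that these match.

Second, we assume exponential sizes and $\alpha\le k/\log^4k$, and BAND needs to know the loads. We have not optimized the logarithmic factors, and they would have to be tuned for a system of realistic size.

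## Appendix A: A Drift-Based Moment Bound

**Lemma 11.** *Every static priority policy has a steady state with $\mathbb EN^2\le Ck^3$. In the setting of Section 5, BAND has a steady state with $\mathbb EN^2\le Ck^4$.*

*Proof.* Discard any class with $\lambda_i=0$. Under these policies the counts form an irreducible Markov chain with generator $\mathcal G$ and total jump rate at most $Ck$. Let $V=\sum_iN_i/\mu_i$.

We use the Foster-Lyapunov criterion [12]: if $\Phi\ge0$ satisfies $\mathcal G\Phi\le-V^2+\beta$ for a constant $\beta$, then the chain is positive recurrent and $\mathbb EV^2\le\beta$. This applies because the sublevel sets of $V$ are finite. The real and ideal systems regenerate together whenever the real system empties, which gives a joint steady state.

For any $f\ge0$ with jumps bounded by a constant,
$$\mathcal Gf^3\le3f^2\,\mathcal Gf+Ck(f+1).$$
Since $\mathcal GV=k-K-\alpha$ and $\alpha\ge1$, this gives
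$$\mathcal GV^3\le-V^2+Ck^2+3kV^2\mathbf 1\{K<k\}.\tag{10}$$

Under a static priority policy, $K<k$ implies $N<k$. So $\Phi=V^3$ works with $\beta=Ck^3$.

Under BAND, $K<k$ implies $N_*<k$. The last term of (10) is then at most $Ck^3+Ck\sum_{i\ne*}N_i^2$. For $i\ne*$, we have $\mathcal GN_i=-\mu_i\Delta\le-1$ when $N_i\ge3k$, and $\mathcal GN_i\le Ck$ always. Hence $\mathcal GN_i^3\le-N_i^2+Ck^3$. For a large enough constant $C'$, the function
$$\Phi=V^3+C'k\sum_{i\ne*}N_i^3$$
works with $\beta=Ck^4$. ∎

## Appendix B: Proof of Lemma 6

*Cumulants.* The integral $\int_{-t}^0D$ is a sum over a Poisson process of jobs. Each job contributes the work $\xi$ done on it in the ideal system during $[-t,0]$. The mean number of class $i$ jobs with $\xi>z$ is $e^{-\mu_iz}\phi_i(z)$, where
$$\phi_i(z)=\big(a_i/c_i+\lambda_i(t-z/c_i)\big)\mathbf 1\{z<c_it\}.$$
The two terms count jobs present at time $-t$ and jobs arriving later.

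For $n\ge2$, the $n$th cumulant of $X(t)$ is therefore
$$\sum_i\int_0^\infty nz^{n-1}e^{-\mu_iz}\phi_i(z)\,dz.$$
The function $\phi_i$ is nonincreasing and $z^{n-2}$ is nondecreasing. Apply Chebyshev's correlation inequality with the density $\mu_i^2ze^{-\mu_iz}$. It shows that this cumulant is at most $\tfrac12n!\,\mu_-^{2-n}v(t)$. Consequently, for even $r$,
$$\mathbb EX(t)^r\le C_r\big(v(t)^{r/2}+v(t)\big).\tag{11}$$

*Finite-dimensional distributions.* Let $\tilde X(u)=X(\tau u)/b$. Each $\xi$ increases with the window. So the joint cumulants of $\tilde X$ of order $n\ge3$, at fixed times, are $O(b^{2-n})$ and tend to zero. The covariances converge because $\tilde X$ has stationary increments and its variance function converges. Hence the finite-dimensional distributions converge to those of a centered Gaussian process with variance function $v_0$.

*A maximal inequality.* Fix an even $r\ge4$ with $r(1-H)>1$. Let $S(u)=\sup_{s\le u}|\tilde X(s)|$ and $v_j=v(2^{-j}\tau u)$.

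Since $X$ is continuous, $S(u)$ is at most the sum, over $j\ge0$, of the largest absolute increment of $\tilde X$ on the $2^j$ dyadic subintervals of $[0,u]$. By (11),
$$\|S(u)\|_r\le\frac Cb\sum_{j\ge0}2^{j/r}v_j^{1/2}+\frac Cb\sum_{j\ge0}(2^jv_j)^{1/r}.$$
The first term is at most $Cu^H$, because $H>1/r$.

For the second term, $H\ge1/2$, $v(t)\le k^2t^2$ and $\tau\le k$ give
$$2^jv_j\le\min\{Cb^2u^{2H},\;2^{-j}k^4u^2\}.$$
The summands with $2^j>k^4(1+u)^2$ add up to $O(1)$, and there are $O(L+\log(1+u))$ others. Since $b^{2/r-1}\le b^{-1/2}$ and $L\le b^{1/3}$, we obtain
$$\|S(u)\|_r\le C\big(u^H+b^{-1/6}\big)\qquad\text{for all }u>0.\tag{12}$$

*Tightness.* Cover $[0,n]$ by intervals of length $\delta$. By (12) and stationarity of increments, the probability that $\tilde X$ oscillates by more than $\varepsilon$ on one of them is at most
$$C(n/\delta+1)\,\varepsilon^{-r}\big(\delta^H+b^{-1/6}\big)^r.$$
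This vanishes as $k\to\infty$ and then $\delta\to0$, since $rH>1$. So $\tilde X$ converges weakly, uniformly on compact sets, to a continuous process $G$.

*The supremum.* Let $M^{(n)}=\sup_{u\le n}(G(u)-u)$. Then $R_{n\tau}/b\Rightarrow M^{(n)}$, and the means converge by (12). Using $(x-m)^+\le x^r/m^{r-1}$ for $x\ge0$ and $m>0$, we have for $n\ge1$
$$0\le\frac{\mathbb E[R-R_{n\tau}]}b\le\sum_{j\ge0}\mathbb E\big(S(2^{j+1}n)-2^jn\big)^+\le Cn^{1-r(1-H)}.$$
The right side tends to zero as $n\to\infty$, uniformly in $k$. Hence $\mathbb EM^{(n)}$ is bounded, and it increases to $\mathbb EM<\infty$.

Letting $k\to\infty$ and then $n\to\infty$ gives $R/b\Rightarrow M$ and $\mathbb ER/b\to\mathbb EM$. If $h/\tau\to\infty$, then $R_{n\tau}\le R_h\le R$ for all large $k$, so $\mathbb ER_h/b\to\mathbb EM$ as well.

The argument used $\alpha$ only through (3) and $b=\alpha\tau$, which proves the last sentence of the lemma. ∎
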